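\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbn{{\mathbb N}}
\def\bbr{{\mathbb R}}
\def\bbz{{\mathbb Z}}
\def\calp{{\mathcal P}}
\def\cald{{\mathcal D}}
\def\calv{{\mathcal V}}
\def\ep{\epsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\remk{\noindent{\bf Remark.~~}}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exam}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Conflation and Minimal Loss of Shannon Information without Common Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hill proved that the {\it conflation} of $P_1,\dots,P_n$ uniquely minimizes the maximum loss of Shannon information, under a hypothesis equivalent to the existence of a common atom. Without a common atom, every distribution has infinite loss. Here the unavoidable loss is subtracted at each dyadic resolution, and the upper $\Gamma$-limit of the excess is computed for all compatible inputs. It vanishes at $Q$ exactly when $Q$ is the conflation, and Hill's theorem is a special case.

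Existence is then studied for measurements with arbitrary independent errors, singular ones included. If the true value and the scales of the instruments have a joint density and are independent of the errors, the minimizers at finite resolution converge in probability to Pitman's posterior. Almost surely this posterior is the conflation, and the unique minimizer, along a nonrandom subsequence of resolutions. No subsequence is needed if, for example, the error laws have local dimensions whose sum is not $n-1$.

For fixed densities with nonzero product, the minimizer is the normalized product if the decreasing rearrangements satisfy $\int_0^1\prod f_i^*<\infty$. No weaker condition on the rearrangements suffices, even when $\prod f_i$ is bounded and integrable.
\end{abstract}

\section{Introduction}

The {\it conflation} of probability distributions $P_1,\dots,P_n$ on the line, introduced by Hill \cite{H}, summarizes $n$ independent experiments on one unknown quantity by a single distribution. A sample is drawn from each $P_i$, the samples are conditioned to fall in the same dyadic interval, and the length of the intervals is sent to zero. The principal justification for the method is \cite[Theorem~4.3]{H}: the conflation exists, and no other distribution has as small a maximum loss of Shannon information.

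That theorem assumes that the samples agree exactly with positive probability, so it does not apply if even one input is normal. Two substitutes are known for densities. In \cite[Theorem~4.5]{H} the conflation is presented as a limit of minimizers for discretized inputs. Hill and Miller \cite{HM} sketch an argument for normal inputs in which events are replaced by ratios of densities. Neither treats singular continuous inputs. The original criterion cannot simply be carried over, since without a common atom the maximum loss of every distribution is infinite (Lemma~\ref{basic}).

This article builds on the discretization idea of \cite{H}. At each resolution, a distribution is charged only for its loss in excess of the least possible loss. Section~3 computes the limiting excess for all compatible inputs, and shows that it has a unique minimizer unless it is identically infinite. The minimum is zero if and only if the conflation exists, and the conflation is then the minimizer. When there is a common atom, the excess differs from Hill's loss by a constant, so his theorem is recovered.

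The harder question is whether the conflation exists. Section~4 considers laboratories with completely arbitrary error laws, assuming that the true value and the scales of the instruments have a joint density and are independent of the errors. In this model the minimizers at finite resolution always converge in probability, and their limit is the posterior distribution of Pitman \cite{P}. The convergence is almost sure under an additional condition. This condition holds if one error law is discrete, if none has a singular continuous part, or if the local dimensions exist and do not sum to $n-1$. Whether it can be omitted is left open. The randomness of the scales cannot be omitted.

The closest results come from geometric measure theory. Conditioning a measure on shrinking {\it tubes} about a typical line gives the sliced and intersection measures of Mattila \cite[Chapters~10 and~13]{M}. The relations among singular projections, almost sure injectivity and point-mass slices are studied in \cite{BGS,T}, and no novelty is claimed here for statements about tubes. Conflation conditions instead on a chain of cubes that meet only at their corners, and this need not converge when the tube limit exists (Example~\ref{fixed}). The two are compared below by a variance estimate, in the spirit of the potential-theoretic proof of Marstrand's projection theorem \cite[Chapter~9]{M}, together with the Besicovitch--Federer theorem.

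Section~5 returns to fixed inputs with densities. According to \cite[Theorem~3.3]{H}, the conflation is the normalized product whenever $0<\int\prod f_i<\infty$. That statement is false in this generality. It is shown to hold for almost every translation of the densities, and the weakest condition on their decreasing rearrangements that guarantees it is determined. Theorem numbers in \cite{H} refer to the arXiv version.

\section{Basic Definitions and Properties of the Loss}

Throughout, $n\ge2$, $d=n-1$, logarithms have base~2, and $\calp$ is the set of Borel probability measures on $\bbr$. The total mass of a measure $\mu$ is $\|\mu\|$, and $I_A$ is the indicator of $A$. For a vector $y$, $|y|$ is the maximum norm, and $B(y,r)$ is the closed ball in that norm. The family of intervals $((k-1)2^{-j},k2^{-j}]$, $k\in\bbz$, is $\cald_j$, and $D_{x,j}$ is its member containing $x$. To {\it round} a measure at resolution $j$ is to move the mass of each $D\in\cald_j$ to the right endpoint of $D$.

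\begin{dfn}[\cite{H}]
For $P_1,\dots,P_n\in\calp$, let $\mu_j$ put mass $\prod_iP_i(D)$ at the right endpoint of each $D\in\cald_j$. The inputs are {\it compatible} if $\|\mu_j\|>0$ for all $j$, and then $\nu_j=\mu_j/\|\mu_j\|$. If $\nu_j$ has a vague limit in $\calp$, that limit is the {\it conflation} $\&(P_1,\dots,P_n)$.
\end{dfn}

\begin{dfn}
The {\it maximum loss of Shannon information} of $Q\in\calp$ is
$$L(Q)=\sup\Big\{\log\frac{Q(A)}{\prod_iP_i(A)}:\ A\text{ Borel},\ Q(A)>0\Big\},$$
where a zero denominator gives $+\infty$. The {\it loss at resolution $j$}, written $L_j(Q)$, is the same supremum restricted to unions of members of $\cald_j$.
\end{dfn}

The functional $L$ is the one minimized in \cite{H}. For a sub-probability measure $\nu$, put
$$R(Q\|\nu)=\log\inf\{C:Q\le C\nu\},\qquad \inf\emptyset=\infty .$$
This is the R\'enyi divergence of order infinity; see \cite{EH}.

\begin{lem}\label{basic}
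Let $P_1,\dots,P_n$ be compatible.
\begin{itemize}
\item[\rm(i)] $L_j(Q)\le\log C$ if and only if $Q(D)\le C\mu_j(D)$ for all $D\in\cald_j$. The minimum of $L_j$ is $-\log\|\mu_j\|$, and its minimizers are the distributions that round to $\nu_j$.
\item[\rm(ii)] $\mu_j$ converges weakly to $\mu_\infty=\sum_x\prod_iP_i(\{x\})\,\delta_x$, and $L(Q)=R(Q\|\mu_\infty)$ for all $Q\in\calp$.
\end{itemize}
\end{lem}

\begin{proof}
If $A$ is a union of members of $\cald_j$, then $\mu_j(A)\le\prod_iP_i(A)$, with equality for a single member. This gives the equivalence in (i). Summing over $D$ shows that $C\|\mu_j\|\ge1$, with equality only if $Q(D)=\nu_j(D)$ for all $D$. Every such $Q$ attains the bound.

For (ii), let $X_i$ be independent with laws $P_i$. The events $G_j$ that all $X_i$ lie in one member of $\cald_j$ decrease to $\{X_1=\dots=X_n\}$. Hence the measures $\Pr(X_1\in\cdot\,,G_j)$ decrease to $\mu_\infty$, and their roundings $\mu_j$ converge weakly to $\mu_\infty$. Since $\mu_\infty(A)\le\prod_iP_i(A)$, it follows that $L(Q)\le R(Q\|\mu_\infty)$. Conversely, if $L(Q)\le\log C$, then for every Borel set $A$,
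\[
Q(A)\le C\sum_{D\in\cald_j}\prod_iP_i(A\cap D)\le C\Pr(X_1\in A,\,G_j)\to C\mu_\infty(A).\qedhere
\]
\end{proof}

Thus the hypothesis $\|\mu_\infty\|>0$ of \cite[Theorem~4.3]{H} says that there is a common atom, and $L\equiv\infty$ when it fails.

\begin{dfn}\label{excess}
For compatible inputs, let $\Delta_j(Q)=L_j(Q)-\min L_j$. The {\it excess loss} of $Q\in\calp$ is
$$\Delta(Q)=\inf\Big\{\limsup_{j\to\infty}\Delta_j(Q_j):\ Q_j\in\calp,\ Q_j\to Q\text{ weakly}\Big\}.$$
\end{dfn}

This is the upper $\Gamma$-limit of $\Delta_j$ in the sense of De Giorgi \cite{DM}. The next example shows why the approximations $Q_j$ must be allowed.

\begin{exam}
Let $P_1=P_2=N(0,1)$, whose conflation is $Q=N(0,\frac12)$. For fixed $j$ and $D=(x,x+2^{-j}]$, the ratio $Q(D)/P_1(D)^2$ is asymptotic to $\sqrt\pi\,x$ as $x\to\infty$. The remote tails therefore make $L_j(Q)=\infty$ for every $j$.
\end{exam}

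\remk If $J\subset\bbn$ is infinite, the conflation and the excess loss {\it along $J$} are defined by restricting the limits to $j\in J$. The next theorem and its proof hold verbatim along any such $J$.

\section{Minimal Excess Loss of Shannon Information}

Let $\calv$ be the set of vague subsequential limits of $\{\nu_j\}$, which is nonempty by Helly's theorem. Define
$$\nu_*(A)=\inf\sum_{k=1}^N\sigma_k(A_k),$$
where the infimum is over finite Borel partitions $\{A_k\}$ of $A$ and choices of $\sigma_k\in\calv$. This set function is finitely additive and lies below a finite measure, so it is a measure. It is the largest measure lying below every member of $\calv$.

\begin{thm}\label{loss}
If $P_1,\dots,P_n\in\calp$ are compatible, then
\begin{equation}\label{formula}
\Delta(Q)=R(Q\|\nu_*)\qquad\text{for all }Q\in\calp.
\end{equation}
Consequently:
\begin{itemize}
\item[\rm(i)] $\Delta(Q)\ge\log(\|\nu_*\|^{-1})$ for all $Q\in\calp$.
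\item[\rm(ii)] If $\nu_*\ne0$, this bound is attained if and only if $Q=Q_*:=\nu_*/\|\nu_*\|$. Moreover,
$$\sup_A|Q(A)-Q_*(A)|\le1-2^{-(\Delta(Q)-\Delta(Q_*))}.$$
\item[\rm(iii)] The conflation exists if and only if $\inf\Delta=0$, and it is then the unique minimizer $Q_*$.
\item[\rm(iv)] If $\|\mu_\infty\|>0$, the conflation exists and $\Delta=L+\log\|\mu_\infty\|$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $Q_j\to Q$ and $\Delta_j(Q_j)\le\log C$ for all large $j$. By Lemma~\ref{basic}(i), the rounding of $Q_j$ is at most $C\nu_j$. These roundings also converge to $Q$. Hence $Q\le C\sigma$ for every $\sigma\in\calv$, and so $Q\le C\nu_*$. This proves $\Delta(Q)\ge R(Q\|\nu_*)$.

Conversely, suppose $Q\le C\nu_*$, and fix $k\ge2$. Choose finitely many continuous functions $\phi_l\ge0$, with supports of diameter at most $1/k$, such that
$$\sum_l\phi_l\le1,\qquad q_l:=\int\phi_l\,dQ>0,\qquad q:=\sum_lq_l\ge1-\frac1k.$$
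Every subsequential limit of $\int\phi_l\,d\nu_j$ equals $\int\phi_l\,d\sigma$ for some $\sigma\in\calv$, and so is at least $q_l/C$. There is therefore $j_k$ such that $\int\phi_l\,d\nu_j\ge(1-1/k)q_l/C$ for all $l$ and all $j\ge j_k$. For these $j$, the probability measure
$$Q_{j,k}=\sum_l\frac{q_l}{q}\,\frac{\phi_l\,\nu_j}{\int\phi_l\,d\nu_j}$$
is at most $C(1-1/k)^{-2}\nu_j$. Also $|\int h\,dQ_{j,k}-\int h\,dQ|\le3/k$ for every 1-Lipschitz function $h$ with $|h|\le1$. Take $j_k$ strictly increasing, and put $Q_j=Q_{j,k}$ for $j_k\le j<j_{k+1}$. Then $Q_j\to Q$ weakly and $\limsup\Delta_j(Q_j)\le\log C$. This proves \eqref{formula}.

Comparing total masses gives (i). If $\nu_*\ne0$, then
$$\Delta(Q)=R(Q\|Q_*)-\log\|\nu_*\|.$$
Since $Q\le CQ_*$ implies $Q(A)-Q_*(A)\le1-1/C$ for all $A$, (ii) follows. Members of $\calv$ have mass at most one, so $\|\nu_*\|=1$ if and only if $\calv$ consists of a single probability measure. This gives (iii). Finally, if $\mu_\infty\ne0$, then $\nu_*=\mu_\infty/\|\mu_\infty\|$, and (iv) follows from Lemma~\ref{basic}(ii).
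\end{proof}

\section{Conflations of Arbitrary Error Distributions}

Let $P_1,\dots,P_n\in\calp$ be arbitrary, and let the vector of errors $X=(X_1,\dots,X_n)$ have law $m=P_1\times\dots\times P_n$. Let $\theta\in\bbr$ be the true value, and let $S\in(0,\infty)^n$ be the vector of scales of the instruments. The standing assumption is that
\begin{equation}\label{model}
(\theta,S)\text{ is independent of }X\text{ and has an absolutely continuous law.}
\end{equation}
This law may be concentrated arbitrarily near any prescribed point. Laboratory $i$ knows $S_i$ and observes $Y_i=\theta-S_iX_i$. It reports the distribution
$$\hat P_i=\text{the image of $P_i$ under }x\mapsto Y_i+S_ix.$$
In this section $\mu_j$, $\nu_j$, $L_j$ and $\Delta$ refer to the random inputs $\hat P_1,\dots,\hat P_n$.

For $s\in(0,\infty)^n$, define $\pi_s:\bbr^n\to\bbr^d$ by $\pi_sy=(s_iy_i-s_ny_n)_{i\le d}$. The vector of discrepancies between the laboratories is
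$$U=\pi_SX=(Y_n-Y_i)_{i\le d}.$$
Let $m_{s,u}$ be a regular conditional distribution of $X$ given $(S,U)=(s,u)$, and put
$$\hat Q=\text{the image of $m_{S,U}$ under }y\mapsto Y_n+S_ny_n.$$
This is the posterior of $\theta$ for a flat prior, which Pitman \cite{P} introduced for errors with densities. For a finite measure $\lambda$ on $\bbr^n$, write $\pi_s\lambda$ for its image under $\pi_s$, and put
$$\rho^\lambda(s,u)=\lim_{r\to0}(2r)^{-d}\,\pi_s\lambda(B(u,r))$$
whenever the limit exists in $[0,\infty]$.

\begin{dfn}\label{tame}
For $j\in\bbz$ let $a_j(y)=2^{jd}m(B(y,2^{-j}))$. The error laws are {\it tame} if $m$-almost every $y$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $\sum_ja_j(y)<\infty$;
\item[(b)] $j^{-2d}a_j(y)\to\infty$ as $j\to\infty$;
\item[(c)] for some $i$, $y_i$ is an atom of $P_i$.
\end{itemize}
\end{dfn}

\begin{exam}
The error laws are tame if one of them is discrete, by (c). They are tame if none has a singular continuous part, since $a_j(y)=O(2^{-j})$ at almost every $y$ that fails (c). They are also tame if the local dimensions $\alpha_i(x)=\lim_{r\to0}\log P_i(B(x,r))/\log r$ exist and satisfy $\sum_i\alpha_i(y_i)\ne n-1$ for $m$-almost every $y$, since $a_j(y)$ then decays or grows exponentially.
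\end{exam}

The next theorem is the main result of this article.

\begin{thm}\label{main}
Let $P_1,\dots,P_n\in\calp$ be arbitrary, and assume \eqref{model}. Almost surely, $\hat P_1,\dots,\hat P_n$ are compatible, $\rho=\rho^m(S,U)$ exists in $(0,\infty]$, and $\hat Q=\delta_\theta$ if $\rho=\infty$. Furthermore:
\begin{itemize}
\item[\rm(i)] In probability, $\nu_j\to\hat Q$ in the weak topology, and
$$\min_QL_j(Q)-(n-1)j\to-\log\rho .$$
\item[\rm(ii)] Every infinite subset of $\bbn$ contains a nonrandom infinite set $J$ such that, almost surely, the conflation along $J$ exists, equals $\hat Q$, and is the unique minimizer of the excess loss along $J$. That excess loss is $R(\,\cdot\,\|\hat Q)$.
\item[\rm(iii)] If the error laws are tame, the limits in {\rm(i)} hold almost surely. In particular, almost surely $\&(\hat P_1,\dots,\hat P_n)$ exists, equals $\hat Q$, and uniquely minimizes $\Delta$.
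\end{itemize}
\end{thm}

The proof uses two groups of classical results. First, let $\sigma$ be a finite Borel measure on $\bbr^d$, and let $f$ be the density of its absolutely continuous part. The differentiation theorems (\cite[Sections~2.8--2.9]{F}, \cite[Chapter~2]{M}) give the following.
\begin{itemize}
\item[(D1)] For Lebesgue-almost every $u$, the total variation of $\sigma(dv)-f(u)\,dv$ on $B(u,r)$ is $o(r^d)$. Such $u$ are called Lebesgue points of $\sigma$.
\item[(D2)] For $\sigma$-almost every $u$, $(2r)^{-d}\sigma(B(u,r))$ has a limit in $(0,\infty]$. The restriction of $\sigma$ to the set where the limit is finite is absolutely continuous. If $\sigma'\le\sigma$, then $\sigma'(B(u,r))/\sigma(B(u,r))\to(d\sigma'/d\sigma)(u)$ for $\sigma$-almost every $u$.
\item[(D3)] The set where $\sup_rr^{-d}\sigma(B(u,r))>\ep$ has Lebesgue measure at most $C_d\|\sigma\|/\ep$.
\end{itemize}
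Second, the Besicovitch--Federer structure theorem \cite[Chapter~15 and Theorem~18.1]{M} gives the following.
\begin{itemize}
\item[(BF)] A Borel set in $\bbr^n$ of finite $d$-dimensional Hausdorff measure is covered by countably many $C^1$ hypersurfaces together with a Borel set whose orthogonal projection onto almost every hyperplane is Lebesgue-null.
\end{itemize}

For $v\in\bbr^d$ and $t\in\bbr$, let $K(v,t)=1$ if $t,t+v_1,\dots,t+v_d$ lie in one member of $\cald_0$, and let $K(v,t)=0$ otherwise. Then $K$ has period 1 in $t$, vanishes for $|v|\ge1$, and satisfies $\int K(v,t)\,dv=1$. For a finite measure $\lambda$ on $\bbr^n$ and $j\in\bbn$, put
$$Z_j^\lambda(s,u,\tau)=2^{jd}\int K\big(2^j(\pi_sy-u),\,2^j(s_ny_n+\tau)\big)\,\lambda(dy).$$
The integrand is the indicator that the numbers
\begin{equation}\label{zs}
z_i=s_iy_i+\tau-u_i\quad(i\le d),\qquad z_n=s_ny_n+\tau
\end{equation}
lie in one member of $\cald_j$. In particular, $2^{jd}\|\mu_j\|=Z_j^m(S,U,Y_n)$.

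Define $\bar Z_j^\lambda(s,u)$ in the same way from the kernel $\bar K(v)=\int_0^1K(v,t)\,dt$. By (D1),
\begin{equation}\label{tube}
\bar Z_j^\lambda\to\rho^\lambda\quad\text{Lebesgue-almost everywhere.}
\end{equation}
Also $Z_j^\lambda\le2^{jd}\pi_s\lambda(B(u,2^{-j}))$, so by (D3), for all $s$ and $\tau$,
\begin{equation}\label{weak}
{\rm Leb}\Big\{u:\ \sup_jZ_j^\lambda(s,u,\tau)+\rho^\lambda(s,u)>\ep\Big\}\le C_d'\|\lambda\|/\ep .
\end{equation}

The first lemma shows that averaging over the scales reduces the dependence on the position of the grid. The essential point is that the exponent in \eqref{var} is $n$ rather than $d$.

\begin{lem}\label{variance}
Let $\psi\ge0$ be a $C^1$ function with compact support in $(0,\infty)^n$. There is a constant $C$ such that for all $w\in\bbr^n\setminus\{0\}$ and $r>0$,
\begin{equation}\label{trans}
\int_{\{s:|\pi_sw|\le r\}}\psi(s)\,ds\le C(r/|w|)^d,
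\end{equation}
and for all finite measures $\lambda$ and all $j\in\bbn$,
\begin{equation}\label{var}
\int\!\!\int_{\bbr^d}\!\int_0^1(Z_j^\lambda-\bar Z_j^\lambda)^2\,d\tau\,du\,\psi(s)\,ds
\le C\iint\frac{2^{jd}\,\lambda(dy)\lambda(dy')}{(1+2^j|y-y'|)^{n}}.
\end{equation}
\end{lem}

\begin{proof}
Let $\psi$ be supported in $[1/\kappa,\kappa]^n$. Suppose that $|w|>8\kappa$ and that $|\pi_sw|\le2$ for some $s$ in this cube. The numbers $s_iw_i$ are then within 4 of each other, and one of them has modulus at least $|w|/\kappa>8$. Hence
\begin{equation}\label{large}
|w_i|\ge|w|/(2\kappa^2)\quad\text{for all }i.
\end{equation}
In \eqref{trans} one may take $r=1$ by scaling, and the case $|w|\le8\kappa$ is trivial. Otherwise, for fixed $s_n$, each $s_i$ with $i\le d$ is confined to an interval of length $2/|w_i|$, and \eqref{large} gives the bound.

For \eqref{var}, let $K_0=K-\bar K$ and
$$H(v,t)=\int_{\bbr^d}\int_0^1K_0(v'+v,t'+t)K_0(v',t')\,dt'\,dv'.$$
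Then $|H|\le2^d$, and $H=0$ for $|v|\ge2$. For each $v$, the function $H(v,\cdot)$ has period 1 and mean zero. Expanding the square and using periodicity gives
$$\int_{\bbr^d}\int_0^1(Z_j^\lambda-\bar Z_j^\lambda)^2\,d\tau\,du
=2^{jd}\iint H(\pi_sw,s_nw_n)\,\lambda(dy)\lambda(dy'),$$
where $w=2^j(y-y')$. It therefore suffices to prove that
\begin{equation}\label{osc}
\Big|\int\psi(s)H(\pi_sw,s_nw_n)\,ds\Big|\le C(1+|w|)^{-n}.
\end{equation}

This is trivial if $|w|\le8\kappa$ or the integrand vanishes identically, so assume \eqref{large}. The linear map $s\mapsto(v,t)=(\pi_sw,s_nw_n)$ has determinant $\prod_iw_i$. The integral in \eqref{osc} thus equals
$$\prod_i|w_i|^{-1}\int_{|v|<2}\int_\bbr\psi(s(v,t))H(v,t)\,dt\,dv.$$
For fixed $v$, the point $s(v,t)$ moves along a straight line. So $t\mapsto\psi(s(v,t))$ has compact support, and its total variation is bounded in terms of $\psi$ alone. The function $H(v,\cdot)$ has a primitive bounded by $2^d$. Integration by parts now bounds the inner integral independently of $v$ and $w$, and \eqref{osc} follows from \eqref{large}.
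\end{proof}

The second lemma is where the independence of the errors enters.

\begin{lem}\label{regular}
If $0\le\lambda\le m$, then $Z_j^\lambda\to\rho^\lambda$ in Lebesgue measure on compact subsets of $(0,\infty)^n\times\bbr^d\times\bbr$. If the error laws are tame, the convergence holds almost everywhere.
\end{lem}

\begin{proof}
Both $Z_j^\lambda$ and $\rho^\lambda$ are additive in $\lambda$. By \eqref{weak}, applied to the tail of the series, either mode of convergence passes to countable sums of measures with finite total mass. Hence $\lambda$ may be split into countably many pieces. There are three kinds of piece.

\smallskip\noindent
{\bf Case 1.} {\it $\lambda$ is carried by a hyperplane $\{y_i=b\}$.} Fix $(s,u,\tau)$. The number $z_i$ in \eqref{zs} is constant on the hyperplane. Let $D\in\cald_j$ contain it. With $z_i$ fixed, the map
$$(z_l)_{l\ne i}\mapsto(z_l-z_n)_{l\le d}=\pi_sy-u$$
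is a volume-preserving affine bijection of $\bbr^d$. It takes $D^d$ to a set $V_j\subset B(0,2^{-j})$ of volume $2^{-jd}$, and $Z_j^\lambda=2^{jd}\pi_s\lambda(u+V_j)$. This tends to $\rho^\lambda(s,u)$ whenever $u$ is a Lebesgue point of $\pi_s\lambda$. So the convergence holds almost everywhere.

\smallskip\noindent
{\bf Case 2.} {\it $\lambda$ is carried by $\{\limsup_{j\to\infty}a_j>0\}$.} Each point of $\{\limsup a_j>1/k\}$ is the center of arbitrarily small balls with $r^d<k\,m(B(y,r))$. By the Vitali covering lemma, that set has finite $d$-dimensional Hausdorff measure. By (BF), it suffices to treat a measure carried by a set $F$ with almost all projections null, and a measure carried by a $C^1$ hypersurface.

The kernel of $\pi_s$ is spanned by $(1/s_1,\dots,1/s_n)$. In the first situation, therefore, $\pi_sF$ is null and $\pi_s\lambda$ is singular for almost every $s$. By (D1), $\rho^\lambda=0$ and $Z_j^\lambda\to0$ almost everywhere.

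A $C^1$ hypersurface is covered by countably many graphs of the form $y_i=h((y_l)_{l\ne i})$. Since $m$ is a product measure, Fubini's theorem shows that at $m$-almost every point of such a graph, $y_i$ is an atom of $P_i$. There are only countably many atoms, so Case~1 applies. Again the convergence holds almost everywhere.

\smallskip\noindent
{\bf Case 3.} {\it $\lambda$ is carried by $\{\lim_{j\to\infty}a_j=0\}$.} Splitting into dyadic annuli and using $n=d+1$ gives
\begin{equation}\label{annuli}
\int\frac{2^{jd}\,m(dy')}{(1+2^j|y-y'|)^{n}}\le2^n\sum_{k\ge0}2^{-k}a_{j-k}(y).
\end{equation}
By Egorov's theorem and a countable splitting, one may assume that $a_j\to0$ uniformly on a set carrying $\lambda$. Since $a_l\le2^{ld}$, the functions $a_l$, $l\in\bbz$, are uniformly bounded on that set. The right side of \eqref{annuli} then tends to zero uniformly there. Now \eqref{var}, \eqref{tube} and periodicity in $\tau$ give convergence in measure on compact sets. Together with Case~2, this proves the first assertion.

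\smallskip
If $\lambda$ is carried by $\{\sum_la_l\le M\}$, then \eqref{annuli} shows that the right side of \eqref{var} is summable in $j$, so the convergence holds almost everywhere. This covers alternative (a) of Definition~\ref{tame}. Alternatives (b) and (c) are covered by Cases~2 and~1, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Almost surely, $X$ lies in the support of $m$ and $\theta$ is not a dyadic rational. Then $\theta$ lies in the support of each $\hat P_i$ and in the interior of each $D_{\theta,j}$. This gives compatibility.

The map $(s,\theta,x)\mapsto(s,\pi_sx,\theta-s_nx_n)$ takes $ds\,d\theta\,m(dx)$ to $ds\,\pi_sm(du)\,d\tau$. So the law of $(S,U,Y_n)$ is absolutely continuous with respect to the latter measure. By (D2), $\rho$ exists in $(0,\infty]$ almost surely. Also, on the event $\{\rho<\infty\}$, the law of $(S,U,Y_n)$ is absolutely continuous with respect to Lebesgue measure.

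Introduce the random sets
\begin{align*}
T_r&=\{y:|\pi_S(y-X)|\le r\},\\
G_j&=\{y:\text{all the numbers }\theta+S_i(y_i-X_i)\text{ lie in one member of }\cald_j\}.
\end{align*}
Then $G_j\subset T_{2^{-j}}$ and $m(G_j)=\|\mu_j\|$. Let $m_j$ be $m$ conditioned on $G_j$. The measure $\nu_j$ is the rounding of the image of $m_j$ under $y\mapsto Y_n+S_ny_n$. In view of Lemma~\ref{basic}(i), two things must be shown for (i): that $2^{jd}m(G_j)\to\rho$, and that the last marginal of $m_j$ converges weakly to the last marginal of $m_{S,U}$.

For rational $q$, let $m^q$ be the restriction of $m$ to $\{y_n\le q\}$. By (D2) and the independence of $S$ and $X$, almost surely
\begin{equation}\label{slice}
m_{S,U}\{y_n\le q\}=\lim_{r\to0}\frac{m^q(T_r)}{m(T_r)}\quad\text{for all rational }q.
\end{equation}

\smallskip\noindent
{\bf The event $\rho<\infty$.} By Lemma~\ref{regular} and the absolute continuity noted above, on this event $2^{jd}m(G_j)\to\rho$ and
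$$m_j\{y_n\le q\}=\frac{Z_j^{m^q}(S,U,Y_n)}{Z_j^m(S,U,Y_n)}
\to\frac{\rho^{m^q}(S,U)}{\rho}=m_{S,U}\{y_n\le q\}.$$
These limits hold in probability, and almost surely in the tame case. Every subsequence has a further subsequence along which they hold almost surely for all rational $q$. This gives the required weak convergence.

\smallskip\noindent
{\bf The event $\rho=\infty$.} First, almost surely,
\begin{equation}\label{far}
m\big(T_r\cap\{|y_n-X_n|>\ep\}\big)=O(r^d)\quad\text{as $r\to0$, for every }\ep>0.
\end{equation}
To see this, let $\eta_x$ be the image of the restriction of $m$ to $\{y_n\ne x_n\}$ under the radial projection
$$y\mapsto\Big(\frac{y_i-x_i}{y_n-x_n}\Big)_{i\le d}.$$
The left side of \eqref{far} is at most $\eta_X\big(B(W,r/(\ep\min_iS_i))\big)$, where $W=(S_n/S_i)_{i\le d}$. Since $W$ has a density and is independent of $X$, (D3) gives \eqref{far}.

If $\rho=\infty$, then \eqref{slice} and \eqref{far} show that the last marginal of $m_{S,U}$ is $\delta_{X_n}$, that is, $\hat Q=\delta_\theta$. Since $G_j\subset T_{2^{-j}}$, \eqref{far} also reduces the remaining claims to
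\begin{equation}\label{blow}
2^{jd}m(G_j)\to\infty\quad\text{on }\{\rho=\infty\}.
\end{equation}

Condition on $(S,X)$, which determines $\rho$ and the sets $T_r$. The conditional law of $\theta$ is absolutely continuous, and $G_j$ has period 1 in $\theta$. So it suffices to prove \eqref{blow} in probability when $\theta$ is uniform on $(0,1)$. Fix $\ep>0$ and let $T=T_{\ep2^{-j}}$. For $y\in T$, the numbers $S_i(y_i-X_i)$ lie in an interval of length $2\ep2^{-j}$, so $y\notin G_j$ with probability at most $2\ep$. By Fubini's theorem and Markov's inequality,
$$\Pr\big(m(G_j)<\tfrac12m(T)\big)\le4\ep.$$
When $\rho=\infty$, $2^{jd}m(T)\to\infty$. Since $\ep$ was arbitrary, \eqref{blow} holds in probability. This completes the proof of (i).

A sequence that converges in probability has an almost surely convergent subsequence, so (ii) follows from (i) and Theorem~\ref{loss}.

\smallskip\noindent
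{\bf The tame case.} For (iii), it remains to prove that \eqref{blow} holds almost surely. Consider the three alternatives of Definition~\ref{tame} at the point $X$.

If $x$ satisfies (a), then $\int|y-x|^{-d}\,m(dy)<\infty$. By \eqref{trans} and Fatou's lemma,
$$\liminf_{j\to\infty}2^{jd}\pi_sm(B(\pi_sx,2^{-j}))<\infty\quad\text{for almost every }s.$$
Hence $\rho<\infty$ almost surely on the event that $X$ satisfies (a).

Suppose that $X$ satisfies (b). By the Borel--Cantelli lemma for Lebesgue measure, almost surely $\theta$ is farther than $j^{-2}2^{-j}$ from $2^{-j}\bbz$ for all large $j$. Then $G_j\supset B(X,2^{-l})$, where $l=\lceil j+2\log j+\log|S|\rceil$. Since $l\ge j$ for large $j$,
$$2^{jd}m(G_j)\ge(2|S|)^{-d}\,l^{-2d}a_l(X)\to\infty.$$

Finally, suppose that $X_i=b$, where $b$ is an atom of $P_i$. Then
\begin{equation}\label{own}
2^{jd}m(G_j)\ge P_i(\{b\})\prod_{l\ne i}2^j\hat P_l(D_{\theta,j}).
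\end{equation}
Let $N_l$ be a Lebesgue-null Borel set carrying the singular part of $P_l$. Fix $(S_l,Y_l)$, and recall that $\theta=Y_l+S_lX_l$. By dyadic differentiation of $\hat P_l$, for $P_l$-almost every value of $X_l$ the factor $2^j\hat P_l(D_{\theta,j})$ has a limit in $(0,\infty]$, and this limit is infinite if $X_l\in N_l$. The law of $(S_l,Y_l,X_l)$ is absolutely continuous with respect to ${\rm Leb}\times{\rm Leb}\times P_l$, so the same holds almost surely. Thus \eqref{own} tends to infinity unless $X_l\notin N_l$ for all $l\ne i$. But the restriction of $m$ to $\{y_i=b,\ y_l\notin N_l\text{ for }l\ne i\}$ has an absolutely continuous image under every $\pi_s$. By (D1), $\rho<\infty$ almost surely on that remaining event. This proves (iii).
\end{proof}

\begin{exam}
Let every $P_i$ be the middle-thirds Cantor distribution, which has dimension $\log2/\log3$. For $n=2$, alternative (a) holds almost everywhere, so $\rho<\infty$ and the least loss at resolution $j$ is $j-\log\rho+o(1)$. For $n\ge3$, alternative (b) holds, so $\rho=\infty$ and the conflation is $\delta_\theta$. In both cases the conflation almost surely exists and uniquely minimizes $\Delta$, although the inputs have neither atoms nor densities.
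\end{exam}

If the scales are fixed, the convergence can fail even for tame errors.

\begin{exam}\label{fixed}
Let $n=2$ and $S=(1,1)$, and let $\theta$ be uniform on $(0,1)$. Let
$$X_i=\tfrac43\xi_{i,0}+\sum_{l\ge1}16^{-l}\xi_{i,l},$$
where the $\xi_{i,l}$ are independent fair bits. Write $\xi'_{i,l}$ for the corresponding digits of $y_i$, and put $e_{i,l}=\xi'_{i,l}-\xi_{i,l}$. Take $j=4k-1$ and $h=2^{-j}$.

If $y\in G_j$, then $e_{1,l}=e_{2,l}$ for all $l<k$, since a first disagreement would separate the two points $\theta+y_i-X_i$ by more than $h$. The digits with $1\le l<k$ move both points by a multiple of $h$. Those with $l>k$ move each point by at most $h/30$.

Suppose $\xi_{i,0}=\xi_{i,k}=0$ for $i=1,2$. Then $\nu_j$ has one cluster near $\theta$ and one near $\theta+\frac43$, and the $k$th digit moves each point by $0$ or $h/2$. Note that $\frac4{3h}\equiv\frac23\pmod 1$. If the fractional part of $\theta/h$ is in $(0.1,0.2)$, all four pairs of $k$th digits give agreement in the first cluster, and only two do in the second. The first cluster then has mass $\frac23$. If the fractional part is in $(0.6,0.7)$, the counts are reversed and its mass is $\frac13$.

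For fixed $k$, the probability that the first situation occurs at $k$ and the second at $k'$ tends to $\frac14\cdot40^{-2}$ as $k'\to\infty$. Hence no subsequence of $\{\nu_{4k-1}\}$ converges in probability.
\end{exam}

\section{Conflations of Absolutely Continuous Distributions}

The inputs are now fixed again. For a density $f$, let $f^*$ denote its nonincreasing rearrangement on $(0,\infty)$. A {\it rearrangement} of $f$ is a density $\tilde f$ on $\bbr$ with $\tilde f^*=f^*$.

\begin{dfn}
Densities $f_1,\dots,f_n$ {\it obey the product rule} if $Z=\int\prod_if_i$ lies in $(0,\infty)$, their conflation exists and has density $Z^{-1}\prod_if_i$, and $\min L_j=(n-1)j-\log Z+o(1)$.
\end{dfn}

In that case Theorem~\ref{loss} shows that a distribution $Q$ with density $q$ has
$$\Delta(Q)=\log Z+\log\esssup_x\frac{q(x)}{\prod_if_i(x)}\qquad(0/0:=0),$$
and that $\Delta(Q)=\infty$ if $Q$ has no density. This justifies the density-ratio criterion of \cite{HM}.

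\begin{thm}\label{ac}
Let $f_1,\dots,f_n$ be probability densities.
\begin{itemize}
\item[\rm(i)] If $\int_0^1\prod_if_i^*<\infty$ and $\int\prod_if_i>0$, they obey the product rule.
\item[\rm(ii)] If $\int_0^1\prod_if_i^*=\infty$, there are two $n$-tuples of rearrangements of the $f_i$, each having a bounded product with finite positive integral. For the first, the conflation is $\delta_0$. For the second, the conflation does not exist and $\Delta\equiv\infty$.
\item[\rm(iii)] In all cases, for Lebesgue-almost every $c\in\bbr^n$, the translates $f_i(\cdot-c_i)$ either obey the product rule or have product zero almost everywhere.
\end{itemize}
\end{thm}

\begin{proof}
Let $E_j$ denote averaging over the members of $\cald_j$, and put $g=\prod_if_i$ and $g_j=\prod_iE_jf_i$. Then $g_j\to g$ almost everywhere, and $2^{jd}\mu_j$ is the rounding of $g_j\,dx$. By Scheff\'e's lemma, the product rule holds as soon as
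\begin{equation}\label{mass}
\int g_j\to\int g\in(0,\infty).
\end{equation}

Part (i) follows the layer-cake proof of the Hardy--Littlewood rearrangement inequality. With $A_i(t)=\{f_i>t\}$,
$$\int g_j=\int_{(0,\infty)^n}\Big(\int_\bbr\prod_iE_jI_{A_i(t_i)}\,dx\Big)\,dt_1\cdots dt_n.$$
The inner integral tends to ${\rm Leb}(\bigcap_iA_i(t_i))$ and is at most $\min_i{\rm Leb}(A_i(t_i))$. The integral of this bound is $\int_0^\infty\prod_if_i^*$. That is finite by the hypothesis, since each $f_i^*$ is bounded and integrable on $[1,\infty)$. Dominated convergence gives \eqref{mass}.

For (ii), let $G=\prod_if_i^*$ and choose $N=2^p\ge n$. Choose $k_0>p$ so that $G(2t_0)>0$, where $t_0=2^{-k_0}$. For $k\ge k_0$ put
$$\ell_k=N2^{-k-1},\qquad w_k=\ell_kN^{-n}G(2^{-k}).$$
Since $G$ is nonincreasing and not integrable at zero, $\sum_kw_k=\infty$. So there are strictly increasing integers $r_k>k$ with $\sum_{l=k+1}^{r_k}w_l\ge k$. For the first $n$-tuple let $J_k=(\ell_k,2\ell_k]$, and for the second let $J_k=(-k,-k+\ell_k]$. In either case the intervals $J_k\in\cald_{k+1-p}$ are disjoint and lie in $(-\infty,1]$.

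Build $\tilde f_i$ by translating pieces of $f_i^*$ as follows, and set it equal to zero elsewhere.
\begin{itemize}
\item Move the piece over $(t_0,2t_0]$ to $(1,1+t_0]$.
\item Cut the piece over $(2t_0,\infty)$ into unit lengths, and move them to distinct intervals $(b,b+1]$ with $b\ge2$ and $b\equiv i\pmod n$.
\item Let $J_k$ consist of $M_k$ members of $\cald_{r_k}$, and divide each of these into $N$ equal parts. Cut the piece over $(2^{-k-1},2^{-k}]$ into $M_k$ equal lengths, and move one to the $i$th part of each member.
\end{itemize}
Each $\tilde f_i$ is a rearrangement of $f_i$. Their product lies between $G(2t_0)$ and $G(t_0)$ on $(1,1+t_0]$, and vanishes elsewhere. In particular, they are compatible.

Now form $g_j$ from the $\tilde f_i$. If $k\le j\le r_k$, then $E_j\tilde f_i\ge f_i^*(2^{-k})/N$ on $J_k$, so $\int_{J_k}g_j\ge w_k$. For $r_k<j\le r_{k+1}$ this gives
$$\int g_j\ge\sum_{l=k+1}^{r_k}w_l\ge k,$$
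and hence $\int g_j\to\infty$. On the other hand, $\int_1^\infty g_j\le G(t_0)$, and $g_j=0$ on $J_k$ once $j\ge r_k+p$. For the first $n$-tuple, the integral of $g_j$ outside any neighborhood of zero therefore stays bounded, so $\nu_j\to\delta_0$. For the second, its integral over any bounded interval stays bounded, so $\nu_j\to0$ vaguely. Then $\nu_*=0$, and $\Delta\equiv\infty$ by Theorem~\ref{loss}.

For (iii), write $c=(\tau-u_1,\dots,\tau-u_d,\tau)$, and form $g$ and $g_j$ from the translates. For each $\tau$, the function $u\mapsto\int g$ has integral one, so it is finite almost everywhere. Let $m$ and $\lambda_M$ be the measures on $\bbr^n$ with densities $\prod_if_i(y_i)$ and $\prod_i\min\{f_i(y_i),M\}$. The argument for (i) applies to the truncated functions, and gives
$$\limsup_j\int g_j\le\int g+\sup_jZ_j^{m-\lambda_M}\big((1,\dots,1),u,\tau\big).$$
Since $\|m-\lambda_M\|\to0$, \eqref{weak} shows that the last term decreases to zero almost everywhere as $M\to\infty$. Fatou's lemma gives $\liminf_j\int g_j\ge\int g$. So \eqref{mass} holds for almost every $c$ with $\int g>0$.
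\end{proof}

\remk By H\"older's inequality, the rearrangement condition in (i) holds if $f_i\in L^{p_i}$ with $\sum_i1/p_i\le1$. In particular, it holds if all but one of the densities are bounded. The formulas in \cite{H} for normal and other bounded densities are therefore unaffected by (ii).

\end{document}
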